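\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\Flip}{\mathsf{Flip}}
\newcommand{\Disp}{\mathsf{Disp}}
\newcommand{\Del}{\mathsf{Del}}
\newcommand{\Draw}{\textsc{Draw}}
\newcommand{\Propose}{\textsc{Propose}}
\newcommand{\Learner}{\textsc{RetryLearner}}

\title{Private Component-by-Component Learning with\\ Linear Dependence on the Number of Components}
\author{Claude}
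\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a concept class of VC dimension $v$ whose concepts consist of $k$ components, each of which can be chosen by an oracle that is private and accurate on realizable samples. Karni and Tsfadia combine such oracles into a proper private learner with error $\alpha$. They run every oracle at accuracy $\Theta(\alpha/k)$ and pay a further factor of $\sqrt k$ for privacy. We show that the oracles' errors need not add up over the $k$ steps, and that restoring realizability between steps carries only a polylogarithmic composition cost. Under the same assumption, oracle accuracy $\widetilde\Theta(\alpha/\min\{k,v\})$ suffices, and for every fixed $v$ the sample complexity is nearly linear in $k$. For oracles that need $E/(\tau\eps')$ examples at accuracy $\tau$ and privacy $\eps'$, the sample complexity drops from
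\[
\widetilde O\!\left(\frac{k^{3/2}(v+E)}{\alpha\eps}\right)
\qquad\text{to}\qquad
\widetilde O\!\left(\frac{k\,\bigl(v+\sqrt{\min\{k,v\}}\,E\bigr)}{\alpha\eps}\right).
\]
Our learner rejects most oracle answers at random and concentrates later calls on the records that recent answers would have relabeled. Its privacy rests on a relabeling procedure after which the new label of a surviving record can be inferred from what happened to the other records.
\end{abstract}

\section{Introduction}

A model trained on personal records should describe the population without revealing much about any one person. Differential privacy \cite{DMNS} makes this requirement precise. An algorithm $A$ is $(\eps,\delta)$-differentially private if
\[
\Pr[A(S)\in\cO]\le e^\eps\Pr[A(S')\in\cO]+\delta
\]
for every event $\cO$ whenever $S'$ is obtained from $S$ by replacing one record. This paper concerns the number of examples needed by a private learner that makes a long sequence of dependent choices.

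\subsection{Private Learning}

A private PAC learner \cite{KLNRS} receives examples labeled by an unknown concept in a class $\cC$. It must be differentially private, and with probability $1-\beta$ it must return a hypothesis of error at most $\alpha$. Such a learner exists exactly when $\cC$ has finite Littlestone dimension \cite{ALMM,BLM}, and Moran and Yan \cite{MY} recently gave one whose sample complexity is nearly linear in that dimension. Stemmer and Tsfadia \cite{ST} showed that this cannot be improved in general, even at VC dimension two.

For many classes, however, far fewer examples suffice, and the two dimensions do not determine the sample complexity \cite{DS}. Better bounds must therefore use more of the structure of the class.

\subsection{Private Component-by-Component Learning}

One useful kind of structure is a description of each concept by $k$ components that can be chosen one after another. Karni and Tsfadia \cite{KT} formalized this through \emph{component oracles}. An oracle receives the components chosen so far and a sample consistent with some completion of them. It privately returns one more component, after which some completion still has empirical error at most $\tau$. Nothing is promised on other samples, so the learner has to restore consistency after every step.

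Write $M_A(\tau;\eps')$ for the number of examples the oracles need at accuracy $\tau$ and privacy $\eps'\le4$. For a class of VC dimension $v$, the main theorem of \cite{KT} gives a proper private learner using
\begin{equation}\label{eq:KT}
\widetilde O\!\left(\frac{\sqrt k}{\eps}\max\left\{\frac{kv}{\alpha},\;M_A\!\left(\frac{\alpha}{40k};4\right)\right\}\right)
\end{equation}
examples. To our knowledge, this is the best previous bound for the problem.

The number of components enters \eqref{eq:KT} in two ways. The errors of the $k$ steps are summed, which forces accuracy $\Theta(\alpha/k)$ in each step. The privacy losses of the steps are composed, which gives the factor $\sqrt k$. As a result the bound grows at least like $k^{3/2}$, however small the VC dimension and however cheap the oracles.

\subsection{Our Results}

We reduce both costs under the same assumption on the oracles. In informal statements we suppress factors polylogarithmic in $k,v,1/\alpha,1/\beta,1/\eps,1/\delta$ and $M_A$, including such factors in the arguments of $M_A$.

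\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:intro}
Let $\cC$ have VC dimension $v$ and a $k$-component representation with private component oracles, and let $u=\min\{k,v\}$. Then $\cC$ has a proper $(\eps,\delta)$-differentially private realizable $(\alpha,\beta)$-PAC learner using
\[
\widetilde O\!\left(\frac{k}{\eps}\max\left\{\frac{v}{\alpha},\;\frac1u\,M_A\!\left(\frac{\alpha}{u};\frac1{\sqrt u}\right)\right\}\right)
\]
examples. The learner is private on all datasets.
\end{theorem}

The VC term is smaller than in \eqref{eq:KT} by a factor of $\sqrt k$, for all $k$ and $v$. Moreover, once $k\ge v$, the accuracy and privacy demanded of the oracles depend on $k$ only through logarithms.

For a direct comparison with \eqref{eq:KT}, we also give a bound that uses the oracles only at constant privacy.

\begin{corollary}[Informal version of Corollary~\ref{cor:constant}]\label{cor:intro}
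In the same setting, it suffices to use
\[
\widetilde O\!\left(\frac{k}{\eps\sqrt u}\max\left\{\frac{uv}{\alpha},\;M_A\!\left(\frac{\alpha}{u};4\right)\right\}\right)
\]
examples.
\end{corollary}

This recovers \eqref{eq:KT} when $k\le v$, and grows linearly in $k$ from there on. For example, if $v$ is fixed and $M_A(\tau;4)=\tau^{-c}$ with $c\ge1$, the dependence on $k$ falls from $k^{c+1/2}$ to $k$.

The usual scaling is $M_A(\tau;\eps')=E/(\tau\eps')$, where $E$ is the additive error of an oracle at constant privacy. Omitting the common factor $1/(\alpha\eps)$, the bounds then read as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Karni and Tsfadia \cite{KT} & $k\sqrt k\,(v+E)$\\
Corollary~\ref{cor:intro} & $k\sqrt{\min\{k,v\}}\,(v+E)$\\
Theorem~\ref{thm:intro} & $k\,\bigl(v+\sqrt{\min\{k,v\}}\,E\bigr)$\\
\hline
\end{tabular}
\end{center}
Theorem~\ref{thm:intro} saves the full factor $\sqrt k$ when $v$ is polylogarithmic, and also when $E\le v/\sqrt u$. It gives no saving when $E\ge v\ge k$. Our logarithmic factors are much larger than those of \cite{KT}, and we have not optimized them.

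\subsubsection{Applications}

We illustrate the theorem on the two examples of \cite{KT}. For halfspaces over a finite set $\cX\subseteq\mathbb R^d$, their quasi-concave oracle now yields $\widetilde O((d^2+d^{1.5}2^{\log^*|\cX|})/(\alpha\eps))$ examples, where their bound has $d^{2.5}$ in place of $d^2$. For a Boolean composition $\cC$ of $k$ properly learnable classes, the component learners need accuracy only $\widetilde\Theta(\alpha/\min\{k,\VC(\cC)\})$.

\subsection{Related Work}

The closest work is \cite{KT}, from which we take the problem and the oracle interface. It builds on coordinate-by-coordinate algorithms for halfspaces \cite{BMNS,KMST,NTY} and on the closure theorem of Alon et al.\ \cite{ABMS}. The recent high-dimensional optimizer of Afzali, Ashtiani and Smith \cite{AAS} likewise pays one factor for accumulated error and another for composition.

Several of our ingredients have earlier sources. Running the exponential mechanism \cite{MT} over the labelings that a class induces on the sample is the idea of LabelBoost \cite{BNS}. Charging a record's privacy loss to its probability of leaving the computation goes back to the set cover analysis of Gupta et al.\ \cite{GLMRT}. Deleting exposed records to avoid composition appears in \cite{KMS,SS,CLNSS}. Ghazi et al.\ \cite{GKKMS} observed that subsampling turns a one-sided privacy guarantee into a two-sided one, and our last privacy step is a form of their argument.

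Our sampling rule resembles Clarkson's reweighting of violated constraints \cite{Clarkson}, with weights governed by recency as in the move-to-front rule \cite{SleatorTarjan}. The fact that a small class cannot match many random label decisions is familiar from online learning \cite{Littlestone}.

\subsection{Open Questions}

We do not know whether the remaining factor $\sqrt{\min\{k,v\}}$ is necessary, or whether $\widetilde O(k(v+E)/(\alpha\eps))$ examples always suffice. We also have no matching lower bound for the term $kv$. Finally, our learner enumerates the labelings of its sample, as does the learner of \cite{KT}, and is not efficient in general.

\subsection{Paper Organization}

Section~\ref{sec:technique} explains the ideas. Sections~\ref{sec:prelim} and~\ref{sec:framework} contain the tools and the oracle model. Section~\ref{sec:learner} states the main theorem and the algorithm. We prove privacy in Section~\ref{sec:privacy} and utility in Section~\ref{sec:utility}, and derive the corollaries in Section~\ref{sec:applications}.

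\section{Our Technique}\label{sec:technique}

\subsection{The Setting}

The learner holds a prefix of components, a set of active records, and working labels for those records. The working labels are consistent with a completion of the prefix. When an oracle suggests the next component, the learner computes nearby labels consistent with the longer prefix. We call the records whose labels would change \emph{disputed}.

Suppose that every suggestion is accepted and that the oracles see uniform samples. Then their errors can add up even for thresholds, since each call may push the threshold past another $\tau$ fraction of the data in the same direction.

\subsection{Our RetryLearner Algorithm}

Our learner accepts a suggestion only with a small probability $p$, which is inverse polylogarithmic. Otherwise it keeps the old prefix and labels and calls the oracle again. In either case, the disputed records are sampled more heavily in the following calls. The \emph{age} of a record is roughly the number of disputes, over all records, since its own last dispute. Its sampling probability is inversely proportional to its age.

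In the threshold example, a long push is usually rejected. The region it would have crossed is then sampled densely, so the next push is much shorter.

\paragraph{Utility analysis sketch.}
Group the records into logarithmically many levels by age. An accurate oracle disputes few records of each level, relative to that level's age. Call an accepted label change a \emph{flip}.

If a flip is undone soon, the record is younger the second time, so its level has dropped. This can happen only logarithmically many times in a row. It is therefore enough to count the flips that last for a while.

Within a suitable time window, all lasting flips agree with one concept, namely the one that explains the labels at the end of the window. For a fixed concept, only about a $p$ fraction of the suggested changes that agree with it are accepted. A union bound over the labelings of the sample extends this to all concepts, at an additive cost of about $v$ suggestions per window. This cost is negligible at accuracy $\widetilde\Theta(\alpha/v)$, whatever the value of $k$.

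\paragraph{Privacy analysis sketch.}
A record is deleted after about $\min\{k,v\}$ oracle calls have used it, or after polylogarithmically many disputes. This limits its exposure to the oracles and to the weights of the exponential mechanism.

The remaining difficulty is that the set of candidate labelings depends on the data. A labeling of the other records may extend to a record $j$ in two ways, which doubles its weight. Over many rounds these factors of two could multiply.

We therefore follow each relabeling with a few \emph{confirmation draws}. Each one samples a nearby labeling and deletes the records on which it differs. Record $j$ is unlikely to survive many draws in which both of its labels are possible. So if it survives, some confirmation draw forced its label. The history of the other records is then compatible with only polylogarithmically many likely histories of $j$, and adding $j$ increases the probability of any event by only a polylogarithmic factor. One initial subsampling step turns this into differential privacy.

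\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and PAC Learning}

Let $\cC\subseteq\{0,1\}^{\cX}$. A labeled sample, or a distribution over labeled examples, is $\cC$-\emph{realizable} if some concept in $\cC$ has zero error on it. An $(\alpha,\beta)$-PAC learner receives independent examples from a $\cC$-realizable distribution and, with probability at least $1-\beta$, returns a hypothesis of error at most $\alpha$. It is \emph{proper} if its output always lies in $\cC$. We make the usual measurability assumptions.

\subsection{Differential Privacy}

Two samples are \emph{neighbors} if they have equal length and differ in at most one position. Distributions $P,P'$ are $(\eps,\delta)$-\emph{indistinguishable} if $P(\cO)\le e^\eps P'(\cO)+\delta$ and $P'(\cO)\le e^\eps P(\cO)+\delta$ for every event $\cO$.

\begin{lemma}[\cite{KOV,DRV}]\label{lem:decompose}
If $P,P'$ are $(\eps,\delta)$-indistinguishable, then there are distributions $P_0,P_1,P_0',P_1'$ with
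\[
P=(1-\delta)P_0+\delta P_1,\qquad P'=(1-\delta)P_0'+\delta P_1',
\]
such that $P_0,P_0'$ are $(\eps,0)$-indistinguishable. For $y\sim P_0'$, the variable $\ln(P_0'(y)/P_0(y))$ lies in $[-\eps,\eps]$ and has mean at most $\eps(e^\eps-1)$.
\end{lemma}

\subsection{Learning-Theoretic and Probabilistic Tools}

\begin{lemma}[{Sauer's lemma and relative deviations; see \cite[Appendices A2--A3]{BEHW}}]\label{lem:vc}
A class $\cC$ of VC dimension at most $v$ induces at most $(r+1)^v$ labelings on any $r$ points. For $r$ independent labeled examples, the probability that some $c\in\cC$ has population error above $\alpha$ and empirical error at most $\alpha/2$ is at most $8(2r+1)^ve^{-\alpha r/16}$.
\end{lemma}

\begin{lemma}[Adaptive Chernoff bounds]\label{lem:chernoff}
Let $X_1,\ldots,X_r\in[0,1]$ be adapted to a filtration, and let $\mu_t$ be the conditional mean of $X_t$ given the past. For $x>0$, each of the events
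\[
\sum_tX_t>2\sum_t\mu_t+x
\qquad\text{and}\qquad
\sum_tX_t<\frac12\sum_t\mu_t-x
\]
has probability at most $e^{-x}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^X\le1+2X$ and $e^{-X}\le1-X/2$. Hence $\exp\sum_t(X_t-2\mu_t)$ and $\exp\sum_t(\mu_t/2-X_t)$ have expectation at most one. Apply Markov's inequality.
\end{proof}

\section{Component-by-Component Learning Framework}\label{sec:framework}

We recall the model of \cite[Section 4]{KT}. A $k$-\emph{component representation} of $\cC$ is a set of tuples $(y_1,\ldots,y_k)$, each naming a concept $c_{y_1,\ldots,y_k}$, such that the named concepts are exactly those of $\cC$. A prefix of such a tuple is \emph{valid}. For a valid prefix $y$, let $\cC(y)$ be the set of concepts named by its extensions. The empty prefix gives $\cC$, and a full tuple gives a single concept.

\begin{assumption}[Private component oracles \cite{KT}]\label{ass:oracle}
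Let $\tau,\beta_A,\delta_A\in(0,1)$ with $\delta_A\le\beta_A$, let $\eps_A\in(0,4]$, and let $m\ge M_A(\tau,\beta_A,\eps_A,\delta_A)$. There are algorithms $A_1,\ldots,A_k$ on labeled samples of size $m$ with the following properties, for every valid prefix $y$ of length $i-1$.
\begin{enumerate}
\item \textbf{Validity.} On every sample $S$, the output $y'\gets A_i(y;S)$ makes $(y,y')$ a valid prefix.
\item \textbf{Privacy.} If $S,S'$ are neighbors and both are $\cC(y)$-realizable, then $A_i(y;S)$ and $A_i(y;S')$ are $(\eps_A,\delta_A)$-indistinguishable.
\item \textbf{Utility.} If $S$ is $\cC(y)$-realizable, then with probability at least $1-\beta_A$ some concept in $\cC(y,y')$ makes at most $\tau m$ errors on $S$.
\end{enumerate}
\end{assumption}

We write the proofs for oracles with discrete outputs. For general outputs, ratios of probabilities should be read as densities.

\section{Generic Learner}\label{sec:learner}

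For an input of $n$ examples, put
\[
u=\min\{k,v\},\qquad \La=\left\lceil100\ln\frac{3n}{\beta\delta}\right\rceil,\qquad T=k\La^4.
\]
The oracles will be run with parameters
\[
\tau=\frac{\alpha}{u\La^9},\qquad
\beta_A=\frac{\beta}{4T},\qquad
\eps_A=\frac1{\La^2\sqrt u},\qquad
\delta_A=\frac{\delta}{4T}.
\]

\begin{theorem}[RetryLearner Guarantee]\label{thm:main}
Let $\cC$ have VC dimension at most $v$, where $v\ge1$, and a $k$-component representation satisfying Assumption~\ref{ass:oracle}. Let $\alpha,\beta,\eps,\delta\in(0,1)$ with $\delta\le\beta$. If
\[
n\ge\La^{30}\,\frac{k}{\eps u}\,\max\left\{\frac{uv}{\alpha},\;M_A(\tau,\beta_A,\eps_A,\delta_A)\right\},
\]
then \Learner{} is a proper $(\alpha,\beta)$-PAC learner for $\cC$ from $n$ examples, and it is $(\eps,\delta)$-differentially private on all inputs.
\end{theorem}

\paragraph{Internal parameters.}
The algorithm uses the following quantities.
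\begin{center}
\begin{tabular}{ll}
$g=\lceil\La^3/\eps\rceil$,\quad $s=\lfloor n/g\rfloor$ & size and number of input groups\\
$L=\lceil\log_2(k\La^{10}/u)\rceil$ & highest level\\
$b=s/2^L$,\quad $m=\lceil\La b\rceil$ & base sample size and oracle sample size\\
$a=\alpha b$ & unit of age\\
$p=\La^{-3}$ & acceptance probability\\
$\eta=\La^{-6}$ & parameter of the exponential mechanism\\
$U=u\La$,\quad $D=\La^5$ & limits on a record's uses and disputes
\end{tabular}
\end{center}
The hypothesis on $n$ implies that $m$, $s+1$, $2^L$ and $(T+1)(\La+1)$ are at most $n$. It also gives
\begin{equation}\label{eq:params}
\La\ge100,\qquad L+1\le\frac{\La}{10},\qquad b\ge\frac{\eps un}{8k\La^{13}},\qquad a\ge uv\La^{16},
\end{equation}
and $m\ge M_A(\tau,\beta_A,\eps_A,\delta_A)$. By Lemma~\ref{lem:vc}, $\cC$ induces at most $e^{v\La/10}$ labelings on any set of at most $n$ points.

\paragraph{Labelings and draws.}
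Fix a public point $x_0\in\cX$, used only for padding. The algorithm maintains a shrinking set $I\subseteq[s]$ of \emph{active} records, with points $x_j$. A \emph{labeling} is a map $f:I\cup\{0\}\to\{0,1\}$. Whenever $I$ shrinks, labelings are restricted accordingly. For $\cF\subseteq\cC$, let $\Pi_\cF(I)$ be the set of labelings $j\mapsto c(x_j)$ with $c\in\cF$. Put
\[
f\triangle f'=\{j\in I:f(j)\ne f'(j)\},
\]
so that index $0$ is never counted.

For weights $q:I\to(0,1]$, write $q(W)=\sum_{j\in W}q(j)$. The procedure $\Draw(\cF,f,q)$ returns $f'\in\Pi_\cF(I)$ with probability proportional to
\[
\exp\bigl(-\eta\,q(f\triangle f')\bigr).
\]
We call $f$ the \emph{center} of the draw, and write $\mathbf 1$ for the all-one weights.

\paragraph{Algorithm 1: $\Propose(\cF,f,q)$.}
\begin{enumerate}
\item \emph{Proposal draw.} Let $f'\gets\Draw(\cF,f,q)$ and $W=f\triangle f'$.
\item \emph{Confirmation draws.} Repeat $\La$ times: let $f''\gets\Draw(\cF,f',\mathbf 1)$ and delete $f'\triangle f''$ from $I$.
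\item Return $(f',W)$.
\end{enumerate}

\paragraph{Ages and levels.}
Round $t\ge1$ of the learner produces a set $W_t$ of disputed records and an integer $N_t\ge|W_t|$. Let $j$ be active at the start of round $t$. If $t'$ is the last round in $\{1,\ldots,t-1\}$ with $j\in W_{t'}$, the \emph{age} of $j$ is
\[
N_{t'}+N_{t'+1}+\cdots+N_{t-1}.
\]
If there is no such round, the age is infinite. The \emph{level} of $j$ in round $t$ is the least $\ell\in\{0,\ldots,L-1\}$ for which its age is at most $2^\ell a$, or $L$ if there is none. A record of level $\ell$ has weight $q_t(j)=2^{-\ell}$.

\paragraph{Algorithm 2: \Learner.}
\begin{enumerate}
\item Split the first $gs$ input positions into $s$ groups of size $g$. Independently for each $j\in[s]$, with probability $1/2$, put $j$ in $I$ and let record $j$ be a uniformly random member of group $j$. The chosen records form the \emph{core sample}. Let $f$ hold their labels, with $f(0)=0$.
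\item Let $(f,W_0)\gets\Propose(\cC,f,\mathbf 1)$, and let $y$ be the empty prefix.
\item For $t=1,\ldots,T$:
\begin{enumerate}
\item Put each $j\in I$ in a set $R_t$ independently with probability $q_t(j)$.
\item Form $S_t$ from the examples $(x_j,f(j))$, $j\in R_t$. If there are more than $m$, keep the $m$ with smallest index. If there are fewer, pad with copies of $(x_0,f(0))$. Shuffle $S_t$ uniformly, and let $y'\gets A_{|y|+1}(y;S_t)$.
\item Let $(f_t,W_t)\gets\Propose(\cC(y,y'),f,q_t)$.
\item Let $N_t=|W_t|+\nu_t$, where $\Pr[\nu_t=r]=(1-e^{-\eta})e^{-\eta r}$ for $r=0,1,\ldots$
\item Delete from $I$ every record that lies in $U$ of the sets $R_1,\ldots,R_t$ or in $D$ of the sets $W_1,\ldots,W_t$.
\item Draw a bit $\xi_t$ with $\Pr[\xi_t=1]=p$. If $\xi_t=1$, \emph{accept}: set $y\gets(y,y')$ and $f\gets f_t$. If now $|y|=k$, return $c_y$.
\end{enumerate}
\item Return a fixed concept of $\cC$.
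\end{enumerate}

Deletions are permanent, whether or not the round is accepted.

\begin{lemma}[Realizability invariant]\label{lem:invariant}
On every input, $f\in\Pi_{\cC(y)}(I)$ after Step 2 and after every round. In particular, every $S_t$ is $\cC(y)$-realizable for the prefix $y$ with which it is used.
\end{lemma}

\begin{proof}
Whenever $f$ is replaced, the new labeling is drawn from the class of the new prefix. Deleting records preserves the property.
\end{proof}

Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:privacy} and~\ref{lem:utility} below.

\section{Privacy Analysis}\label{sec:privacy}

We first bound the effect of adding one record to the core sample. We then use Step 1 to obtain differential privacy.

\subsection{Adding One Record}

Fix an arbitrary core sample and one of its records, $j$. The \emph{real run} performs Steps 2--4 on this core sample. The \emph{reference run} performs them with $j$ absent from the start.

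Implement Step 3(a) by comparing $q_t(j')$ with a uniform variable drawn in advance for each pair $(t,j')$. Fix these variables and the bits $\xi_t$, with the same values in both runs. All bounds in this subsection hold for every such choice.

The \emph{view} of a run consists of the oracle outputs, the integers $N_t$, and the outcomes of all draws with coordinate $j$ omitted. The view determines the output. It also determines, by the same rules in both runs, the labels, ages, weights and activity of all records other than $j$. An \emph{execution} of the real run is a view together with the value at $j$ of each draw made while $j$ is active.

Consider a draw made while $j$ is active, and condition on the past. Let $h$ be the probability that its outcome differs from its center at $j$.

\begin{lemma}[One draw]\label{lem:draw}
The probability of any outcome of this draw is at most $e^{2\eta h}$ times the probability that the reference run, given the same view so far, draws the restriction of that outcome.
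\end{lemma}

\begin{proof}
The reference candidates are exactly the restrictions of the real candidates. Let $Z$ be their total weight. Let $Z_=$ be the total weight of those having an extension that agrees with the center at $j$, and $Z_{\ne}$ the total weight of those having an extension that disagrees. With $\lambda=e^{-\eta q(j)}$, the real normalizer is $Z'=Z_=+\lambda Z_{\ne}$, and $h=\lambda Z_{\ne}/Z'$. Thus
\[
Z\le Z_=+Z_{\ne}=Z'\bigl(1+(\lambda^{-1}-1)h\bigr)\le Z'e^{2\eta h}.
\]
A real candidate weighs at most as much as its restriction, which proves the claim.
\end{proof}

Call a draw \emph{ambiguous} if $j$ is active and the restriction of the outcome extends to a candidate with either value at $j$.

\begin{lemma}[Few ambiguous draws]\label{lem:ambiguous}
With probability at least $1-2e^{-\La/5}$, the real run has fewer than $\La$ ambiguous draws.
\end{lemma}

\begin{proof}
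Condition on the past and on the restricted outcome of an ambiguous draw. The weights of its two extensions are within a factor $e^\eta$, so each has probability at least $0.49$. For a confirmation draw, this means that $j$ is deleted with probability at least $0.49$.

For a proposal draw, consider the first confirmation draw that follows it. Its reference weights do not depend on the value $\sigma$ proposed for $j$. Let $Z_0$ and $Z_1$ be the total reference weights of the candidates that extend with value $0$ and $1$ at $j$. Given $\sigma$, record $j$ is deleted with probability
\[
\frac{e^{-\eta}Z_{1-\sigma}}{Z_\sigma+e^{-\eta}Z_{1-\sigma}}\ge e^{-\eta}\frac{Z_{1-\sigma}}{Z_0+Z_1}.
\]
Averaging over $\sigma$, it is deleted with probability at least $0.49e^{-\eta}>0.4$.

No draw is ambiguous after $j$ is deleted. Hence each of the two kinds of ambiguous draw occurs at least $\La/2$ times with probability at most $0.6^{\La/2-1}\le e^{-\La/5}$.
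\end{proof}

We next consider the oracle calls. If $j\notin R_t$, the oracle output has the same distribution in both runs, given the view so far. If $j\in R_t$, the two multisets $S_t$ differ by at most one substitution, and both are $\cC(y)$-realizable by Lemma~\ref{lem:invariant}. The shuffles can be coupled to make them neighbors. So the real output distribution $P'$ and the reference distribution $P$ are $(\eps_A,\delta_A)$-indistinguishable.

Using Lemma~\ref{lem:decompose}, generate the real output of such a call as follows. With probability $\delta_A$, declare the call \emph{irregular} and sample from $P_1'$. Otherwise sample $y'\sim P_0'$, and define the \emph{loss} of the call as $\ln(P_0'(y')/P_0(y'))$. All other calls have loss zero.

\begin{definition}[Good execution]
An execution of the real run is \emph{good} if:
\begin{enumerate}
\item the values $h$ of the draws made while $j$ is active sum to at most $3D$;
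\item there are fewer than $\La$ ambiguous draws;
\item no oracle call is irregular, and the losses sum to at most $1$.
\end{enumerate}
\end{definition}

\begin{lemma}[Good executions]\label{lem:good}
The real run is good with probability at least $1-\delta$. The probability of each good execution is at most $e^2$ times the probability of its view in the reference run.
\end{lemma}

\begin{proof}
At most $D+2$ draws differ from their center at $j$: one proposal in Step 2, at most $D$ later proposals, and one confirmation. By Lemma~\ref{lem:chernoff}, $\sum h\le2(D+2+\La)\le3D$ except with probability $e^{-\La}$.

Some call is irregular with probability at most $T\delta_A=\delta/4$. There are at most $U$ calls with $j\in R_t$, and membership in $R_t$ is known before the call. By Lemma~\ref{lem:decompose} and the Azuma--Hoeffding inequality, except with probability $e^{-\La}$ the losses sum to at most
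\[
2U\eps_A^2+\eps_A\sqrt{2U\La}=2\La^{-3}+\sqrt2\,\La^{-1}\le1.
\]
Together with Lemma~\ref{lem:ambiguous}, the total failure probability is at most $\delta/4+2e^{-\La}+2e^{-\La/5}\le\delta$.

For the second claim, multiply the ratios of conditional probabilities along a good execution. The draws contribute at most $e^{6\eta D}$ by Lemma~\ref{lem:draw}. Each $N_t$ contributes $e^\eta$ if $j\in W_t$ and $1$ otherwise, for a total of at most $e^{\eta D}$. A regular call with $j\in R_t$ and output $y'$ has probability
\[
(1-\delta_A)P_0'(y')\le\frac{P_0'(y')}{P_0(y')}\,P(y'),
\]
so the oracle calls contribute at most $e$. Finally, $7\eta D=7/\La\le1$.
\end{proof}

The next lemma is the purpose of the confirmation draws.

\begin{lemma}[Few executions per view]\label{lem:count}
At most $\La^2$ good executions have any given view.
\end{lemma}

\begin{proof}
Take two distinct good executions with the same view. They first differ at a draw that is ambiguous in both. We claim that in at least one of them, $j$ is deleted during the call to \Propose{} containing that draw.

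This is immediate for a confirmation draw. For a proposal draw, the two executions propose opposite values for $j$. If $j$ survived all $\La$ confirmation draws in both, each of those draws would have the same restricted outcome in the two executions and opposite values at $j$. All $\La$ would be ambiguous, contrary to goodness.

Among the good executions with the given view, choose one, $e^*$, in which $j$ stays active longest. Let $e\ne e^*$ be another. By the claim and the choice of $e^*$, record $j$ is deleted in $e$ during the call in which $e$ first differs from $e^*$.

Thus $e$ is determined by two choices. The first is the draw at which it departs from $e^*$, which is one of at most $\La-1$ ambiguous draws of $e^*$. The second is the confirmation draw of that call which deletes $j$, one of $\La$. The total is at most $1+(\La-1)\La\le\La^2$.
\end{proof}

\begin{corollary}[One-sided bound]\label{cor:onesided}
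For every event $\cO$ about the output,
\[
\Pr_{\mathrm{real}}[\cO]\le e^2\La^2\Pr_{\mathrm{ref}}[\cO]+\delta.
\]
\end{corollary}

\begin{proof}
Sum the bound of Lemma~\ref{lem:good} over the good executions with output in $\cO$, and apply Lemma~\ref{lem:count}. Then average over the randomness fixed at the start of this subsection.
\end{proof}

\subsection{Privacy Calibration}

\begin{lemma}[Privacy of \Learner]\label{lem:privacy}
\Learner{} is $(\eps,\delta)$-differentially private.
\end{lemma}

\begin{proof}
Let $S,S'$ be neighbors. We may assume that they differ inside some group $j$. Condition on the choices of Step 1 for all other groups. Let $Q$ be the output distribution when group $j$ contributes nothing, and $Q_z$ the distribution when it contributes the example $z$. The output distribution on $S$ is
\[
P_S=\frac12Q+\frac1{2g}\sum_{z\text{ in group }j\text{ of }S}Q_z,
\]
and similarly for $S'$. Let $z$ be the example of $S$ at the differing position. By Corollary~\ref{cor:onesided} and $Q\le2P_{S'}$,
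\[
P_S(\cO)-P_{S'}(\cO)\le\frac{Q_z(\cO)}{2g}\le\frac{e^2\La^2}{g}P_{S'}(\cO)+\delta\le\eps P_{S'}(\cO)+\delta.
\]
Averaging over the conditioning completes the proof.
\end{proof}

\section{Utility Analysis}\label{sec:utility}

Fix a $\cC$-realizable core sample. A \emph{flip} is a pair $(t,j)$ with $t\ge1$, $j\in W_t$ and $\xi_t=1$. Its level is the level of $j$ in round $t$. We take $W_t=\emptyset$ and $N_t=0$ after the algorithm halts, and define
\[
\Flip=\sum_{t\ge1}\xi_t|W_t|,\qquad \Disp=\sum_{t\ge1}|W_t|,\qquad K=\sum_{t\ge1}N_t.
\]
Let $\Del$ be the number of records ever deleted. Our goal is to bound $\Flip+\Del$. Put
\[
\Delta=\frac{a}{u\La^7},\qquad B=\frac{\alpha s}{\La^6}.
\]
The parameter choices give
\begin{equation}\label{eq:budget}
\Delta\ge v\La^9,\qquad U\Delta=\frac a{\La^6},\qquad 2^LU\Delta=B,\qquad (T+1)\La\Delta\le\frac{Ta}{u}\le B.
\end{equation}

\subsection{Typical Runs}

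For $c\in\cC$, let $X_t^\ell(c)$ be the number of records $j\in W_t$ of level $\ell$ for which $c(x_j)$ is the label proposed in round $t$.

\begin{lemma}[Typical runs]\label{lem:typical}
With probability at least $1-\beta/2$, all of the following hold.
\begin{enumerate}
\item[(i)] Every $R_t$ has size at most $m$ and contains at most $\La a/2$ records of level below $L$. No record is sampled more than $U/2$ times while at level $L$.
\item[(ii)] $|W_0|\le\Delta$, and every confirmation draw deletes at most $\Delta$ records. For $t\ge1$, we have $q_t(W_t)\le\Delta$ and $N_t\le|W_t|+\Delta$.
\item[(iii)] The algorithm accepts $k$ times, and $\Disp\le2\La^3(\Flip+B)$.
\item[(iv)] For every $c\in\cC$, every $\ell\in[L]$ and every interval $J$ of rounds,
\[
\sum_{t\in J}\xi_tX_t^\ell(c)\le2p\sum_{t\in J}X_t^\ell(c)+2^\ell U\Delta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:invariant}, all oracle calls meet their utility guarantee except with probability $T\beta_A=\beta/4$. We exclude at most $n^4$ further events, each of probability at most $e^{-\La/4}$. Here a union bound over the labelings induced by $\cC$ counts as one event, since $e^{v\La/10}e^{-v\La}\le e^{-\La/4}$. These events have total probability at most $e^{-\La/5}\le\beta/4$.

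\emph{(i)} Since $N_t\ge|W_t|$, at most $x$ records have age at most $x$. Given the past, $R_t$ therefore contains in expectation at most $La$ records of level below $L$, and at most $b$ of level $L$. By Lemma~\ref{lem:chernoff}, the first count is at most $2La+\La\le\La a/2$, and $|R_t|\le2La+2b+\La\le m$. By the same lemma, a given record is sampled at level $L$ at most $2T2^{-L}+\La/4\le U/2$ times.

\emph{(ii)} In any draw, the weighted distance of the outcome from the center exceeds the minimum by more than $v\La/\eta=v\La^7$ with probability at most $e^{v\La/10}e^{-v\La}$. The minimum is zero for the proposal in Step 2 and for every confirmation draw. This gives the first two bounds. Also, $\Pr[\nu_t>\Delta]\le e^{-\eta\Delta}\le e^{-\La}$.

Now fix the state at the start of round $t$, and let $V_c=\{j\in I:c(x_j)\ne f(j)\}$. By Lemma~\ref{lem:chernoff} and a union bound over labelings,
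\[
|V_c\cap R_t|\ge\tfrac12q_t(V_c)-v\La\qquad\text{for all }c\in\cC.
\]
By (i), all of $R_t$ appears in $S_t$. So the oracle guarantees some $c\in\cC(y,y')$ with $|V_c\cap R_t|\le\tau m$. The proposal draw then satisfies
\[
q_t(W_t)\le2\tau m+2v\La+v\La^7\le\Delta,
\]
where we used $2\tau m\le4\Delta/\La$ and \eqref{eq:budget}. In particular, $|W_t|\le2^L\Delta$ and $X_t^\ell(c)\le2^\ell\Delta$.

For the remaining parts we apply Lemma~\ref{lem:chernoff} to these quantities truncated at the bounds just stated. The truncation changes nothing when (ii) holds. Both quantities are determined before $\xi_t$ is drawn.

\emph{(iii)} Each of the $k$ blocks of $\La^4$ consecutive bits $\xi_t$ contains a one, except with probability $e^{-\La}$. Applying Lemma~\ref{lem:chernoff} to $\xi_t|W_t|/(2^L\Delta)$ gives
\[
\Flip\ge\tfrac p2\Disp-\La2^L\Delta\ge\tfrac p2\Disp-B.
\]

\emph{(iv)} If $u=k$, at most $u$ rounds are accepted, so the left side is at most $u2^\ell\Delta$. If $u=v$, apply Lemma~\ref{lem:chernoff} to $\xi_tX_t^\ell(c)/(2^\ell\Delta)$, $t\in J$, with $x=v\La=U$. The quantities $X_t^\ell(c)$ depend on $c$ only through its labeling of the core sample, so a union bound covers all $c\in\cC$.
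\end{proof}

\subsection{Errors Do Not Accumulate}

\begin{lemma}[Total change]\label{lem:change}
If (i)--(iv) of Lemma~\ref{lem:typical} hold, then $\Flip\le2\La B$ and $\Del\le4B$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Deletions.}
Confirmation draws delete at most $(T+1)\La\Delta\le B$ records. A record that reaches the limit $U$ was sampled at least $U/2$ times below level $L$. By (i), there are at most $T\La a/U=Ta/u\le B$ such records. At most $\Disp/D$ records reach the limit $D$. By (iii),
\begin{equation}\label{eq:del}
\Del\le2B+\frac{2(\Flip+B)}{\La^2}\le3B+\frac{2\,\Flip}{\La^2}.
\end{equation}
Also $K\le\Disp+T\Delta\le2\La^3(\Flip+B)+B$, so
\begin{equation}\label{eq:clock}
\frac K{\La^5}\le B+\frac{2\,\Flip}{\La^2}.
\end{equation}

\textbf{Step 2: Phases.}
For $\ell\in[L]$, divide the executed rounds into $\ell$-\emph{phases} according to the value of
\[
\left\lfloor\frac{N_1+\cdots+N_{t-1}}{2^{\ell-1}a}\right\rfloor.
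\]
Each phase is an interval of rounds, and there are at most $1+K/(2^{\ell-1}a)$ of them. If $t'<t$ lie in the same $\ell$-phase, then $N_{t'}+\cdots+N_{t-1}<2^{\ell-1}a$. Hence:
\begin{quote}
$(*)$ Once a record is disputed in an $\ell$-phase, its level is below $\ell$ in all later rounds of that phase.
\end{quote}

Call a flip $(t,j)$ of level $\ell$ \emph{terminal} if $\ell=0$, or if $j$ has no later flip in the same $\ell$-phase. By $(*)$, if a flip is not terminal, the next flip of the same record has a smaller level. So every flip is terminal or is followed by a terminal flip within the next $L$ flips of its record. Writing $\Theta$ for the number of terminal flips, we obtain
\begin{equation}\label{eq:terminal}
\Flip\le(L+1)\,\Theta.
\end{equation}

\textbf{Step 3: Counting terminal flips.}
By (ii), there are at most $k\Delta\le B$ flips of level $0$. Consider a terminal flip $(t,j)$ of level $\ell\ge1$. If $j$ is deleted by the end of its $\ell$-phase, this is the last flip of $j$. There are at most $\Del$ such flips over all levels. Call the remaining terminal flips of positive level \emph{lasting}.

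Fix an $\ell$-phase $J$. By Lemma~\ref{lem:invariant}, some $c\in\cC$ agrees with the working labels of all records that are active at the end of $J$. For a lasting flip $(t,j)$ of level $\ell$ in $J$, the label proposed in round $t$ is still in place at that time. So the number of these flips is at most $\sum_{t\in J}\xi_tX_t^\ell(c)$.

To use (iv), we bound $\sum_{t\in J}X_t^\ell(c)$. By $(*)$, this sum counts each record at most once. If $j$ is counted in round $t$, then $c(x_j)$ differs from the working label of $j$ at the start of that round. Therefore $j$ is flipped or deleted during $J$. The sum is thus at most the number of flips plus the number of deletions in $J$.

Since (iv) holds for all concepts and intervals, it applies to this $c$ and $J$. Summing over phases and levels, the number of lasting flips is at most
\begin{align*}
2pL(\Flip+\Del)+\sum_{\ell=1}^L2^\ell U\Delta\left(1+\frac{K}{2^{\ell-1}a}\right)
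&\le2pL(\Flip+\Del)+2B+\frac{2LK}{\La^6}\\
&\le\frac{\Flip+\Del}{\La^2}+2B+\frac K{\La^5}.
\end{align*}

\textbf{Step 4: Solving the inequalities.}
Adding the three kinds of terminal flips and using \eqref{eq:del} and \eqref{eq:clock},
\[
\Theta\le3B+2\,\Del+\frac{\Flip}{\La^2}+\frac K{\La^5}\le10B+\frac{7\,\Flip}{\La^2}.
\]
Since $L+1\le\La/10$, inequality \eqref{eq:terminal} gives $\Flip\le\La B+\Flip/\La$. Hence $\Flip\le2\La B$, and \eqref{eq:del} gives $\Del\le4B$.
\end{proof}

\begin{lemma}[Utility of \Learner]\label{lem:utility}
\Learner{} is a proper $(\alpha,\beta)$-PAC learner for $\cC$.
\end{lemma}

\begin{proof}
The output always belongs to $\cC$. Suppose that the input is drawn from a $\cC$-realizable distribution and that the conclusions of Lemma~\ref{lem:typical} hold. The algorithm reaches a full tuple $y$, and by Lemma~\ref{lem:invariant} the concept $c_y$ agrees with all final working labels. A core example that it misclassifies must lie in $W_0$, have been flipped, or have been deleted. By Lemma~\ref{lem:change}, the number of such examples is at most
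\[
\Delta+2\La B+4B\le3\La B\le\frac{\alpha s}6.
\]

Step 1 chooses positions independently of their contents. Given its size $r$, the core sample therefore consists of $r$ independent examples. Except with probability $e^{-s/18}$ we have $r\ge s/3$, and then the empirical error is at most $\alpha/2$. Since $\alpha s\ge a\ge v\La^{16}$, this exception and the one in Lemma~\ref{lem:vc} have total probability at most $\beta/2$. Thus the population error is at most $\alpha$ with probability at least $1-\beta$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Oracles with Constant Privacy}

\begin{corollary}[Constant-privacy oracles]\label{cor:constant}
In the setting of Theorem~\ref{thm:main}, a learner with the same guarantees exists whenever
\[
n\ge\La^{30}\,\frac{k}{\eps\sqrt u}\,\max\left\{\frac{uv}{\alpha},\;M_A\!\left(\frac\tau2,\frac{\beta_A}2,4,\delta_A\right)\right\}.
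\]
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} needs only the inequality $n\ge\La^{30}kv/(\alpha\eps)$ and oracles with parameters $(\tau,\beta_A,\eps_A,\delta_A)$ on samples of size $m$. The inequality holds here. To build the oracles, run the given ones on a uniformly random ordered subsample of size $m_1=\lfloor\eps_Am/55\rfloor$, drawn without replacement. By \eqref{eq:params}, $m_1$ is at least $\La^{14}$ times the maximum in the statement.

For privacy, take realizable neighbors and put $\rho=m_1/m$. Their output distributions are $P=(1-\rho)P_0+\rho P_1$ and $P'=(1-\rho)P_0+\rho P_1'$, where $P_0$ corresponds to omitting the differing position. A subsample containing that position can be coupled with a neighboring subsample that omits it. All subsamples are realizable, so
\[
P_1(\cO)\le e^4\min\{P_0(\cO),P_1'(\cO)\}+\delta_A\le e^4P'(\cO)+\delta_A.
\]
Hence $P(\cO)\le(1+\rho e^4)P'(\cO)+\delta_A\le e^{\eps_A}P'(\cO)+\delta_A$.

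For utility, a fixed concept with error above $\tau$ on the sample has error at most $\tau/2$ on the subsample with probability at most $e^{-\tau m_1/8}\le e^{-v\La}$. This is the Chernoff bound, which also holds without replacement \cite{Hoeffding}. A union bound over the labelings of the sample costs at most $\beta_A/2$, and the given oracle fails with probability at most $\beta_A/2$.
\end{proof}

\subsection{Halfspaces}

We use the optimizer of Cohen et al.\ \cite[Section 4]{CLNSS}, in the form quoted in \cite[Section 8.2]{KT}. For a quasi-concave score of sensitivity one on an ordered set of size $N$, it is $(\eps_A,\delta_A)$-differentially private. With probability $1-\delta_A$, it returns a point whose score is within $\widetilde O(2^{\log^*N}/\eps_A)$ of the maximum. The hidden factors are polynomial in $\log^*N$ and $\log(1/\delta_A)$.

\begin{corollary}[Halfspaces]
For every finite $\cX\subseteq\mathbb R^d$ and $\delta\le\beta$, halfspaces over $\cX$ have a proper $(\eps,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with sample complexity
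\[
\widetilde O\!\left(\frac{d^2+d^{3/2}\,2^{\log^*|\cX|}}{\alpha\eps}\right).
\]
\end{corollary}

\begin{proof}
The oracle is essentially that of \cite{KT}. Represent a halfspace by its $d+1$ real coefficients, and take $k=v=d+1$. For each prefix $y$, fix one coefficient vector extending $y$ for every concept in $\cC(y)$. Let $Y$ be the set of their next coordinates. It is independent of the sample, and $|Y|\le(|\cX|+1)^{d+1}$.

Score a real number $w$ by the largest number of examples that a concept in $\cC(y,w)$ classifies correctly. This score has sensitivity one. If the sample is $\cC(y)$-realizable, some $w^*\in Y$ has score $m$. For any subset of the sample, the values $w$ that admit a completion consistent with that subset form an interval, being a projection of a convex set. Each of these intervals contains $w^*$. Every superlevel set of the score is a union of them, so the score is quasi-concave.

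Run the optimizer on $Y$, returning a fixed element of $Y$ if it fails to produce one. This gives oracles with $M_A=\widetilde O(2^{\log^*|\cX|}/(\tau\eps_A))$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Closure under Boolean Composition}

Let $\cC=G(\mathcal H_1,\ldots,\mathcal H_k)$ for a fixed $G:\{0,1\}^k\to\{0,1\}$. Suppose that each $\mathcal H_i$ has a proper private learner using $m_i(\tau)$ examples at accuracy $\tau$ and privacy $1$, with failure and approximate-privacy parameters of order $\beta_A$ and $\delta_A$. Building on \cite{ABMS}, Karni and Tsfadia \cite[Section 8.4]{KT} construct component oracles with
\[
M_A(\tau,\beta_A,4,\delta_A)=\widetilde O\Bigl(\max_i\max\{\VC(\mathcal H_i)/\tau,\;m_i(\tau/2)\}\Bigr).
\]
Substituting these oracles into Corollary~\ref{cor:constant} gives the following.

\begin{corollary}[Boolean compositions]
Let $v=\max\{1,\VC(\cC)\}$, $u=\min\{k,v\}$ and $v_*=\max\{v,\max_i\VC(\mathcal H_i)\}$. For $\delta\le\beta$, the class $\cC$ has a proper $(\eps,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with sample complexity
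\[
\widetilde O\!\left(\frac{k}{\eps\sqrt u}\max\left\{\frac{uv_*}{\alpha},\;\max_im_i\!\left(\frac{\alpha}{4u\La^9}\right)\right\}\right).
\]
\end{corollary}

\subsection*{AI use statement}

This manuscript, including its proofs, was produced by an AI system.

\end{document}
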